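\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\BFGS}{BFGS}

\title{The continuous-time limit of the BFGS metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yan (Hessian informed mirror descent, arXiv:2106.13477) analyze a damped quasi-Newton method as a discretized flow whose metric is assumed to vary slowly. We determine this flow and this metric for BFGS. As the stepsize tends to zero, the iterates follow the Newton flow with first order accuracy, uniformly in time and for every initial matrix. The matrices do not follow the Hessian. On the tangent space of the level sets they jump to an explicit value, and afterwards move only when they are pushed by \emph{one half} of the Hessian. Up to the first contact this holds in exact arithmetic for almost every initial matrix. It holds for all times if the gradients carry random errors, which may be smaller than any power of the stepsize. The proof rests on an exact conservation law of the BFGS update. As a consequence, the slow variation assumption has a sharp threshold, which is reached when the curvature doubles in a tangent direction.
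\end{abstract}

\section{Introduction}

Consider the minimization of a convex function $f$ under a linear constraint $Au=b$ by a quasi-Newton method with fixed stepsize $\eta$,
\begin{equation}\label{qN}
u^{k+1}=u^k-\eta B_k^{-1}\big(\nabla f(u^k)+A^\top c(u^k)\big),
\end{equation}
where the multiplier $c(u^k)$ keeps the iterates feasible and the matrices $B_k$ satisfy the secant equation. Wang and Yan \cite{WY} study \eqref{qN} next to mirror descent and the variable metric method, which they regard as two discretizations of the gradient flow of $f$ in a metric $\nabla^2\Phi$. Their global estimate for \eqref{qN} \cite[Theorem 5]{WY} imitates the one for this flow with $\Phi=f$. It assumes that
\begin{equation}\label{slow}
\|B_{k+1}B_k^{-1}-I\|\le L\eta
\end{equation}
with $L$ independent of $\eta$ and $k$. In other words, the matrices should trace a Lipschitz curve of metrics in the time $t_k=k\eta$. We ask whether there is a limiting curve, and what it is, for the standard update
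\begin{equation}\label{bfgs}
\BFGS(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.
\end{equation}
The difficulty is that \eqref{bfgs} does not change when $s$ and $y$ are multiplied by the same number. A small stepsize slows down the iterates, but it does not slow down the update.

The constraint can be removed. If $u^0$ is feasible and the columns of $Y$ are an orthonormal basis of $\ker A$, then \eqref{qN} is the unconstrained BFGS method for $x\mapsto f(u^0+Yx)$ with matrices $Y^\top B_kY$. We therefore study
\begin{equation}\label{method}
s_k=u^{k+1}-u^k=-\eta B_k^{-1}g_k,\qquad y_k=g_{k+1}-g_k,\qquad B_{k+1}=\BFGS(B_k,s_k,y_k),
\end{equation}
where $g_k$ is the gradient computed at $u^k$. Throughout, $\Omega\subset\RR^n$ is open and convex, $n\ge2$, and
\begin{equation}\label{standing}
f\in C^3(\Omega),\qquad \nabla^2f\succ0,\qquad \nabla f(\Omega)=\RR^n,\qquad g_0=\nabla f(u^0)\ne0,\qquad B_0\succ0 .
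\end{equation}
Then $\nabla f$ is a $C^2$ diffeomorphism. Mirror descent with $\Phi=f$ and its continuous limit, the Newton flow, are given by
\begin{equation}\label{newton}
\nabla f(v^k)=(1-\eta)^kg_0,\qquad \nabla f(u(t))=e^{-t}g_0 .
\end{equation}
We write $G(t)=\nabla^2f(u(t))$. All the level sets of $f$ have the same tangent space $g_0^\perp$ along the flow.

The answer is as follows. The iterates converge to $u(t)$, and the limiting metric $B(t)$ agrees with $G(t)$ in the direction of motion. On $g_0^\perp$ it is nondecreasing, stays above $\half G(t)$, and increases only where it touches $\half G(t)$. For instance, if $n=2$, $B_0=\nabla^2f(u^0)$ and $z\perp g_0$, then
\begin{equation}\label{2d}
z^\top B(t)z=\max\Big\{z^\top G(0)z,\ \half\max_{0\le t'\le t}z^\top G(t')z\Big\}.
\end{equation}
After the first contact we assume tiny random errors in the gradients. An example shows that this assumption cannot simply be dropped.

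The convergence theory of BFGS concerns mainly unit steps near the minimizer \cite{BDM,RN}, line searches \cite{Powell,BN,JJM,Rodomanov}, and adaptive steps \cite{GG,YGL}. These works estimate the error, but they do not identify the path or the matrices. Two earlier results are closer to ours. Ge and Powell \cite{GP} proved that the matrices converge in the local regime with unit steps, to a limit that need not be the Hessian. Guo and Lewis \cite[Section 4]{GL} repeated the update at a fixed point of a quadratic, and their argument shows that the step approaches the Newton step. In that setting we find the limiting matrix in closed form.

The behavior in \eqref{2d} resembles the edge of stability of gradient descent \cite{Cohen21,DNL}, for which continuous models with a semidefinite complementarity condition were derived heuristically in \cite{Cohen25}. Here the threshold does not depend on the stepsize, and the limit can be proved. To our knowledge, both the limit and the conservation law behind it are new.

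The results are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:cont} gives the conservation law, solves the problem of updates at a fixed point, and characterizes the limiting metric by a reflection problem.
\item Section~\ref{sec:disc} proves the convergence of the iterates (Theorem~\ref{thm:iter}) and of the matrices (Theorem~\ref{thm:main}, the main result). It then finds the threshold for \eqref{slow} (Theorem~\ref{thm:slow}).
\item Section~\ref{sec:app} applies the results to quadratics and to free energies on the simplex.
\end{itemize}
Section~\ref{sec:conc} concludes.

\section{The limiting metric}\label{sec:cont}

This section describes the limit without reference to a stepsize. Let the columns of $Z\in\RR^{n\times(n-1)}$ be an orthonormal basis of $g_0^\perp$, and put
\[
p(t)=G(t)^{-1}g_0,\qquad S(t)=Z^\top G(t)Z .
\]
The matrices $G$, $G^{-1}$ and $\dot G$ are bounded on $[0,\infty)$. Since $Z^\top Gp=0$,
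\begin{equation}\label{Ginv}
G^{-1}=ZS^{-1}Z^\top+\frac{pp^\top}{p^\top g_0}.
\end{equation}
For a symmetric matrix $C$ of size $n-1$, define
\begin{equation}\label{calB}
\cB(t,C)=\frac{g_0g_0^\top}{p^\top g_0}+GZS^{-1}CS^{-1}Z^\top G .
\end{equation}
This is the only symmetric matrix $B$ with $Bp(t)=g_0$ and $Z^\top BZ=C$. It produces the Newton direction for every $C$, and it equals the Hessian only for $C=S(t)$. Monotonicity of matrix curves refers to the semidefinite order.

\subsection{A conservation law}

For symmetric $B$ and $G\succ0$, let
\[
\Theta(B,G)=(B-\half G)G^{-1}(B-\half G)=BG^{-1}B-B+\tfrac14G .
\]

\begin{lemma}[Conservation law]\label{lem:cons}
Let $B,G\succ0$, $s\ne0$, $y=Gs$ and $B^+=\BFGS(B,s,y)$. Then
\begin{equation}\label{householder}
(B^+-\half G)v=\Big(I-\frac{2ys^\top}{y^\top s}\Big)(B-\half G)v\qquad\text{for all }v\perp Bs .
\end{equation}
Consequently, the bilinear forms $\Theta(B^+,G)$ and $\Theta(B,G)$ agree on $(Bs)^\perp$.
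\end{lemma}

\begin{proof}
For $v\perp Bs$ we have $B^+v=Bv+y\,(y^\top v)/(y^\top s)$ and $s^\top(B-\half G)v=-\half y^\top v$. This gives \eqref{householder}. Since $s=G^{-1}y$, the matrix in parentheses is the reflection along $y$ for the inner product defined by $G^{-1}$, so it preserves that inner product.
\end{proof}

In \eqref{method}, $(B_ks_k)^\perp=g_k^\perp$ for any stepsize. By \eqref{Ginv}, the restriction of $\Theta$ to $g_0^\perp$ splits as
\begin{equation}\label{split}
Z^\top\Theta(B,G(t))Z=XS^{-1}X+\beta\beta^\top,\qquad X=Z^\top BZ-\half S,\quad \beta=\frac{Z^\top Bp}{\sqrt{p^\top g_0}} .
\end{equation}
Once the Newton direction has been learned, $\beta=0$, and $X$ is determined up to the choice of a square root. For $Q\succeq0$, the only positive semidefinite solution of $XS^{-1}X=Q$ is the geometric mean
\[
S\#Q=S^{1/2}(S^{-1/2}QS^{-1/2})^{1/2}S^{1/2}.
\]
We set
\begin{equation}\label{Chat}
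C_0=Z^\top B_0Z,\qquad Q_0=Z^\top\Theta(B_0,G(0))Z,\qquad \widehat C=\half S(0)+S(0)\#Q_0 .
\end{equation}
This root is selected under the following condition:
\begin{equation}\label{generic}
\text{no nonzero $v\perp g_0$ satisfies $B_0v=\theta G(0)v$ with $\theta\le\half$.}
\end{equation}
The condition holds for almost every $B_0$, and for every $B_0\succ\half G(0)$.

\begin{lemma}\label{lem:root}
Assume \eqref{generic} and write $S=S(0)$. If $C\succeq C_0$ and $X=C-\half S$ satisfies $XS^{-1}X=Q_0$, then $X\succ0$ and $C=\widehat C$.
\end{lemma}

\begin{proof}
Let $D=C-C_0\succeq0$. By \eqref{split}, $Q_0=(X-D)S^{-1}(X-D)+\beta_0\beta_0^\top$, where $\beta_0$ corresponds to $B_0$. Hence
\[
XS^{-1}D+DS^{-1}X=DS^{-1}D+\beta_0\beta_0^\top .
\]
Suppose that $Xw=-aSw$ with $a\ge0$ and $w\neq0$. Then
\[
0\ge-2a\,w^\top Dw=(Dw)^\top S^{-1}Dw+(\beta_0^\top w)^2,
\]
so $Dw=0$ and $\beta_0^\top w=0$. For $v=Zw$, the vector $B_0v-(\half-a)G(0)v$ is therefore orthogonal to $p(0)$ and to the columns of $Z$. It must vanish, which contradicts \eqref{generic}. Thus $X\succ0$ and $X=S\#Q_0$.
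\end{proof}

\begin{theorem}[Updates at a fixed point]\label{thm:frozen}
Assume \eqref{generic}. Let $s_k=-B_k^{-1}g_0$ and $B_{k+1}=\BFGS(B_k,s_k,G(0)s_k)$. Then $B_k\to\cB(0,\widehat C)$.
\end{theorem}

\begin{proof}
We omit the argument $t=0$. Lemma~\ref{lem:cons} gives $Z^\top\Theta(B_k,G)Z=Q_0$, so $B_kZ$ is bounded. Write $s_k/\sqrt{s_k^\top Gs_k}=\alpha_kp+Zw_k$. Since $Z^\top B_ks_k=0$,
\[
Z^\top B_{k+1}Z=Z^\top B_kZ+(Sw_k)(Sw_k)^\top .
\]
Hence $Z^\top B_kZ$ increases to a limit $C$. It follows that $w_k\to0$ and that $|\alpha_k|$ has a positive limit. The secant equation reads $\alpha_k(B_{k+1}p-g_0)=-(B_{k+1}-G)Zw_k$, so $B_kp\to g_0$. Now \eqref{split} and Lemma~\ref{lem:root} give $C=\widehat C$.
\end{proof}

\subsection{The reflection problem}

Along the flow, the conserved form should change only through its argument $G(t)$. This leads to the following definition. A nondecreasing curve $C(t)$, $t\ge0$, with $C(0)=C_0$ is \emph{balanced} if $X=C-\half S$ satisfies
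\begin{equation}\label{balance}
X(t)S(t)^{-1}X(t)=Q(t):=Q_0+\int_0^t\Big(\tfrac14\dot S-CS^{-1}\dot SS^{-1}C\Big)\rd t'
\end{equation}
for almost every $t$. Since $Q$ is continuous, \eqref{balance} then holds for all one-sided limits of $X$, and in particular at all continuity points.

The \emph{reflection problem} asks for a continuous nondecreasing curve with
\begin{equation}\label{reflect}
C(0)=\widehat C,\qquad C(t)\succeq\half S(t),\qquad (C-\half S)\,S^{-1}\,\rd C=0 ,
\end{equation}
where the last equation is an identity between measures. This is a Skorokhod problem, or sweeping process, in the semidefinite cone. The uniqueness argument below is the usual one for such problems \cite{Moreau,Tanaka}. Existence will be part of Theorem~\ref{thm:main}. The first contact time is
\[
T_*=\inf\{t\ge0:\ \widehat C-\half S(t)\not\succ0\}\in[0,\infty].
\]
Under \eqref{generic} we have $Q_0\succ0$, and hence $T_*>0$.

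\begin{theorem}[Characterization of the limit]\label{thm:char}
Let $0<T\le\infty$. Problem \eqref{reflect} has at most one solution on $[0,T)$. Moreover, every balanced curve $C$ has the following properties.
\begin{enumerate}
\item[(a)] If $C\succeq\half S$ almost everywhere on $(0,T)$, then $C$ coincides on $(0,T)$ with a solution of \eqref{reflect}.
\item[(b)] If \eqref{generic} holds, then $C=\widehat C$ on $(0,T_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C^{(1)},C^{(2)}$ be two solutions. Put $X^{(i)}=C^{(i)}-\half S$ and $\varphi=\tr\big[(S^{-1}(C^{(1)}-C^{(2)}))^2\big]$. For some constant $K$,
\[
\rd\varphi\le2\tr\Big[S^{-1}(X^{(1)}-X^{(2)})S^{-1}(\rd C^{(1)}-\rd C^{(2)})\Big]+K\varphi\,\rd t .
\]
The terms with equal indices vanish. The mixed terms are nonpositive because $X^{(i)}\succeq0$ and $\rd C^{(j)}\succeq0$. Gronwall's inequality gives $\varphi=0$.

(a) The one-sided limits of $X$ are positive semidefinite, so by \eqref{balance} they equal $S(t)\#Q(t)$. Thus $C$ is continuous on $(0,T)$ and $C(0+)=\widehat C$. Since $XS^{-1}X=CS^{-1}C-C+\frac14S$, differentiating \eqref{balance} gives
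\[
\rd C\,S^{-1}X+XS^{-1}\rd C=0 .
\]
Write $\rd C=D\,\rd\mu$ with $\mu$ a nonnegative measure and $D\succeq0$. Multiplying by $S^{-1}$ and taking the trace gives $\tr(S^{-1}XS^{-1}D)=0$ $\mu$-almost everywhere. Both $S^{-1}XS^{-1}$ and $D$ are positive semidefinite, so their product vanishes.

(b) Lemma~\ref{lem:root} gives $C(0+)=\widehat C$. By monotonicity, $X(t)\succeq\widehat C-\half S(t)\succ0$ on $(0,T_*)$. Part (a) applies there, and \eqref{reflect} forces $\rd C=0$.
\end{proof}

\begin{remark}
For $n=2$ the solution of \eqref{reflect} is $\max\{\widehat C,\half\max_{t'\le t}S(t')\}$. If $B_0=G(0)$, then $Q_0=\frac14S(0)$ and $\widehat C=S(0)$ in any dimension. Together these give \eqref{2d}.
\end{remark}

\section{Convergence of the discrete method}\label{sec:disc}

Put $q=1-\eta$. We allow small errors in the gradients:
\begin{equation}\label{errors}
g_k=\nabla f(u^k)+\xi_k,\qquad \xi_0=0,\qquad \|\xi_k\|\le\eta^3q^{2k}.
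\end{equation}
Exact arithmetic is the case $\xi_k=0$. Norms are Euclidean or spectral, and we use the notation
\[
\bar g_k=q^{-k}g_k,\qquad d_k=B_k^{-1}\bar g_k,\qquad \eps_k=\|B_{k+1}-B_k\|,
\]
so that $s_k=-\eta q^kd_k$. The positive constants $K$ and $c$, and those in $O(\cdot)$, may change from line to line. They never depend on $\eta$, $k$ or the errors.

\subsection{Convergence of the iterates}

We first treat the averaged Hessians as given. The first step of the proof is the potential argument of Byrd and Nocedal \cite{BN}, with a moving reference matrix as in \cite{RN}.

\begin{lemma}\label{lem:lin}
Suppose that $s_k\ne0$ and $y_k=G_ks_k$ for $k<N$, where the $G_k$ are symmetric and
\[
\Lambda^{-1}I\preceq G_k\preceq\Lambda I,\qquad \sum_{k<N-1}\|G_{k+1}-G_k\|\le\Lambda'.
\]
There are $K$ and $\eta_1>0$, depending only on $\Lambda,\Lambda',B_0,g_0$, such that for $\eta\le\eta_1$ and $k\le N$,
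\[
\|B_k\|+\|B_k^{-1}\|\le K,\quad \sum_{j<N}\eps_j^2\le K,\quad \|\bar g_k-g_0\|\le K\eta,\quad \sum_{j<N}\|s_j\|\le\Lambda\|g_0\|+K\sqrt\eta .
\]
Moreover, for $k<N$,
\begin{equation}\label{epseq}
\|(B_k-G_k)d_k\|\le\eps_k\|d_k\|\le K\|(B_k-G_k)d_k\| .
\end{equation}
\end{lemma}

\begin{proof}
The case $N=0$ is trivial. Otherwise set $G_N=G_{N-1}$ and $\nu_k=\|G_{k+1}-G_k\|$.

\emph{Step 1: the matrices.} Let $\psi(M)=\tr M-\log\det M$ and $\psi_k=\psi(G_k^{-1}B_k)$. Use coordinates in which $G_k=I$, let $s$ be the unit vector along $s_k$, and put $\alpha=s^\top B_ks$. The update changes the trace by $1-\|B_ks\|^2/\alpha$ and divides the determinant by $\alpha$. Thus it decreases $\psi$ by
\[
\Delta_k=\|B_ks-\alpha s\|^2/\alpha+(\alpha-1-\log\alpha)\ge0 .
\]
Next, $(1+\Lambda\nu_k)^{-1}G_k\preceq G_{k+1}\preceq(1+\Lambda\nu_k)G_k$, and $x-\log x\ge\max\{1,x/2\}$ for $x>0$. Therefore
\[
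\psi_{k+1}\le(1+3\Lambda\nu_k)(\psi_k-\Delta_k).
\]
It follows that $\psi_k\le K$ and $\sum\Delta_k\le K$. The first bound controls $B_k$ and $B_k^{-1}$.

The left inequality in \eqref{epseq} follows from the secant equation $B_{k+1}d_k=G_kd_k$. For the right one, note that for a unit vector $s$ the map $y\mapsto yy^\top/(y^\top s)$ is uniformly Lipschitz on $\{\|y\|\le K,\ y^\top s\ge c\}$. Finally, $\alpha$ stays in a compact subset of $(0,\infty)$, and $\|B_ks-s\|^2=\|B_ks-\alpha s\|^2+(\alpha-1)^2$ in the coordinates above. Hence $\eps_k^2\le K\Delta_k$ and $\sum\eps_k^2\le K$.

\emph{Step 2: the gradients.} The secant equation $B_{k+1}^{-1}(g_{k+1}-g_k)=-\eta B_k^{-1}g_k$ is equivalent to
\begin{equation}\label{telescope}
B_{k+1}^{-1}(\bar g_{k+1}-\bar g_k)=\eta(d_{k+1}-d_k).
\end{equation}
Write $d_k=G_k^{-1}\bar g_k+e_k$, so that $e_k=G_k^{-1}(G_k-B_k)d_k$. Then $\|e_k\|\le K\|\bar g_k\|$ for $k\le N$, and $\|e_k\|\le K\eps_k\|\bar g_k\|$ for $k<N$. For small $\eta$ the matrices $P_k=(B_k^{-1}-\eta G_k^{-1})^{-1}$ are bounded and satisfy $\|P_{k+1}-P_k\|\le K(\eps_k+\nu_k)$. Equation \eqref{telescope} becomes
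\[
\bar g_{k+1}-\bar g_k=\eta P_{k+1}\big[e_{k+1}-e_k+(G_{k+1}^{-1}-G_k^{-1})\bar g_k\big].
\]
The corrected gradient $z_k=\bar g_k-\eta P_ke_k$ therefore satisfies
\[
z_{k+1}-z_k=\eta(P_k-P_{k+1})e_k+\eta P_{k+1}(G_{k+1}^{-1}-G_k^{-1})\bar g_k .
\]
Since $\|z_k-\bar g_k\|\le K\eta\|\bar g_k\|\le\half\|\bar g_k\|$, we get $\|z_{k+1}-z_k\|\le K\eta(\eps_k^2+\nu_k)\|z_k\|$. The sum of the $\eps_k^2+\nu_k$ is bounded. Thus $\|z_k-z_0\|\le K\eta$ by the discrete Gronwall inequality, and $\|\bar g_k-g_0\|\le K\eta$.

Lastly, by the Cauchy--Schwarz inequality,
\[
\sum_{j<N}\|s_j\|\le\eta\sum_{j<N}q^j(\Lambda+K\eps_j)(\|g_0\|+K\eta)\le\Lambda\|g_0\|+K\sqrt\eta .\qedhere
\]
\end{proof}

\begin{theorem}[First order convergence of the iterates]\label{thm:iter}
There are $K$ and $\eta_0>0$, depending on $f$, $u^0$ and $B_0$, such that for $\eta\le\eta_0$ the method \eqref{method}, \eqref{errors} is well defined for all $k$ and satisfies
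\[
\|g_k-q^kg_0\|+\|u^k-v^k\|\le K\eta q^k,\qquad \|B_k\|+\|B_k^{-1}\|\le K,\qquad \sum_{k=0}^\infty\eps_k^2\le K .
\]
In addition, $\|u^k-u(t_k)\|\le K\eta$, and $y_k=G_ks_k$ for symmetric matrices with $\|G_k-G(t_k)\|\le K\eta$ that satisfy \eqref{epseq}.
\end{theorem}

\begin{proof}
Let $\cK\subset\Omega$ be a compact convex set whose interior contains the curve $\Gamma=(\nabla f)^{-1}([0,g_0])$. Choose $\Lambda$ with $2\Lambda^{-1}I\preceq\nabla^2f\preceq\half\Lambda I$ on $\cK$. Let $L_2$ be a Lipschitz constant of $\nabla^2f$ on $\cK$, and put $\Lambda'=L_2\Lambda\|g_0\|+1$.

We prove by induction on $N$ that $u^0,\dots,u^N\in\cK$ and that the hypotheses of Lemma~\ref{lem:lin} hold with these $\Lambda,\Lambda'$. This is clear for $N=0$. Assume it for $N$. The lemma and the strong convexity of $f$ on $\cK$ give, for $k\le N$,
\[
\|u^k-v^k\|\le K\eta q^k,\qquad c\eta q^k\le\|s_k\|\le K\eta q^k,
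\]
with constants independent of $N$. Since $v^N\in\Gamma$, we have $u^{N+1}\in\cK$ for small $\eta$.

Let $E_k$ be a symmetric matrix with $E_ks_k=\xi_{k+1}-\xi_k$ and $\|E_k\|=\|\xi_{k+1}-\xi_k\|/\|s_k\|\le K\eta^2q^k$. A multiple of a reflection has these properties. Then $y_k=G_ks_k$ for $k\le N$, where
\[
G_k=\int_0^1\nabla^2f(u^k+\theta s_k)\,\rd\theta+E_k .
\]
For small $\eta$ these matrices lie between $\Lambda^{-1}I$ and $\Lambda I$, and
\[
\sum_{k<N}\|G_{k+1}-G_k\|\le L_2\sum_{k\le N}\|s_k\|+K\eta\le L_2\Lambda\|g_0\|+K\sqrt\eta\le\Lambda'.
\]
This closes the induction. The remaining estimates follow from $|q^k-e^{-t_k}|\le K\eta$.
\end{proof}

\begin{remark}
Since $g_{k+1}=g_k-\eta B_{k+1}B_k^{-1}g_k$, assumption \eqref{slow} makes each step agree with mirror descent up to $O(\eta^2)$. Theorem~\ref{thm:iter} gives a global error $O(\eta)$ without this assumption, because the larger local errors cancel in \eqref{telescope}. The order is optimal when $B_0p(0)\ne g_0$, as the first step shows.
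\end{remark}

We measure the error in the search direction by $r_k=B_kp(t_k)-g_0$. Theorem~\ref{thm:iter} gives
\begin{equation}\label{dk}
d_k=p(t_k)-B_k^{-1}r_k+O(\eta),
\end{equation}
and so $(B_k-G_k)d_k=G(t_k)B_k^{-1}r_k+O(\eta)$. With \eqref{epseq}, this yields
\begin{equation}\label{reps}
\|r_k\|\le K(\eps_k+\eta),\qquad \eps_k\le K(\|r_k\|+\eta).
\end{equation}

\subsection{Convergence of the matrices}

Let $C_k=Z^\top B_kZ$. We first show that every limit is balanced, whatever the errors are.

\begin{proposition}\label{prop:compact}
Every sequence of runs of \eqref{method}, \eqref{errors} with $\eta\to0$ has a subsequence along which $C_{\lfloor t/\eta\rfloor}\to C(t)$ for all $t\ge0$, where $C$ is a balanced curve. If $C$ is continuous at $t\ge0$, and $k=k(\eta)\ge1$ satisfies $t_k\to t$, then $B_k\to\cB(t,C(t))$ along this subsequence.
\end{proposition}

\begin{proof}
We have $Z^\top\bar g_k=O(\eta)$ and $y_k=(B_{k+1}-B_k)s_k-\eta g_k$. Hence \eqref{bfgs} gives
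\begin{equation}\label{monotone}
C_{k+1}-C_k=a_ka_k^\top+O(\eta^2),\qquad a_k=\frac{Z^\top y_k}{\sqrt{y_k^\top s_k}},\qquad \|a_k\|\le K(\eps_k+\eta).
\end{equation}
On bounded intervals, the bounded curve $C_{\lfloor t/\eta\rfloor}$ is thus within $O(\eta)$ of a nondecreasing one. Helly's theorem gives a subsequence that converges pointwise to a nondecreasing curve $C$ with $C(0)=C_0$.

The vector $p(t)$ and the columns of $Z$ form a uniformly well conditioned basis, so
\begin{equation}\label{Bdist}
\|B_k-\cB(t_k,C_k)\|\le K\|r_k\| .
\end{equation}
By \eqref{reps} and $\sum\eps_k^2\le K$, it follows that $B_{\lfloor t/\eta\rfloor}\to\cB(t,C(t))$ in $L^2(0,T)$ for every $T$.

Let $Z_k=(I-g_kg_k^\top/\|g_k\|^2)Z=Z+O(\eta)$. Lemma~\ref{lem:cons} gives
\[
Z_k^\top\big[\Theta(B_{k+1},G_k)-\Theta(B_k,G_k)\big]Z_k=0 .
\]
With $D=B_{k+1}-B_k$, the bracket equals $DG_k^{-1}B_{k+1}+B_kG_k^{-1}D-D$. Replacing $Z_k$ by $Z$ and $G_k$ by $G(t_{k+1})$ therefore costs only $O(\eta\eps_k)$. For $Q_k=Z^\top\Theta(B_k,G(t_k))Z$ we obtain
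\[
Q_{k+1}-Q_k=\int_{t_k}^{t_{k+1}}Z^\top\big(\tfrac14\dot G-B_kG^{-1}\dot GG^{-1}B_k\big)Z\,\rd t+O(\eta\eps_k).
\]
On bounded intervals the errors add up to $O(\sqrt\eta)$. Since $G^{-1}\cB(t,C)Z=ZS^{-1}C$, we conclude that $Q_{\lfloor t/\eta\rfloor}$ converges locally uniformly to the function $Q$ in \eqref{balance}. By \eqref{split} it also converges to $XS^{-1}X$ in $L^2(0,T)$. Thus $C$ is balanced.

Now let $t_k\to t$, where $t$ is a continuity point. By \eqref{monotone}, both $C_{k-1}$ and $C_k$ tend to $C(t)$. Also $Q_{k-1}\to Q(t)=X(t)S(t)^{-1}X(t)$. Hence \eqref{split} gives $Z^\top B_{k-1}p(t)\to0$. This means that $B_{k-1}p(t)=\alpha_kg_0+o(1)$ with bounded numbers $\alpha_k$, so $p(t)=\alpha_kd_{k-1}+o(1)$. The secant equation $(B_k-G_{k-1})d_{k-1}=0$ now gives $r_k\to0$, and \eqref{Bdist} completes the proof.
\end{proof}

It remains to exclude balanced curves that fall below $\half S$. We say that the errors are \emph{random} if $\xi_1,\xi_2,\dots$ are independent, $\xi_k$ is uniform in the ball of radius $\sigma q^{2k}$ about the origin, and $\sigma=\sigma(\eta)$ satisfies
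\begin{equation}\label{sigma}
0<\sigma\le\eta^3,\qquad \eta\log\sigma\to0\quad\text{as }\eta\to0 .
\end{equation}
For example, $\sigma=e^{-1/\sqrt\eta}$ is allowed for small $\eta$.

For a state $x=(u,B)$ with $B\succ0$, let $r(x)=B\nabla^2f(u)^{-1}\nabla f(u)-\nabla f(u)$. We call $x$ \emph{unstable} if $\nabla f(u)\ne0$, $r(x)=0$, and $v^\top Bv<\half v^\top\nabla^2f(u)v$ for some $v\perp\nabla f(u)$. The next lemma adapts the two-point coupling used for saddle points in \cite{JGNKJ}.

\begin{lemma}\label{lem:escape}
Let the errors be random, and write $x_k=(u^k,B_k)$. Every unstable state has an open neighborhood $U$ and constants $K,c>0$ such that, for small $\eta$ and all $j\ge0$, $N\ge2$,
\[
\mathbb P\big(x_k\in U\text{ for }j\le k\le j+N\big)\le\frac{K\eta\,e^{-cN}}{\sigma q^{2(j+1)}} .
\]
\end{lemma}

\begin{proof}
Let $\bar x=(\bar u,\bar B)$ be unstable, and put $\omega_k=\xi_k/\eta$. By the scale invariance of \eqref{bfgs}, we have $x_{k+1}=F(x_k;\eta,\omega_k,\omega_{k+1})$, where
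\begin{gather*}
F(u,B;\eta,\omega,\omega')=\big(u-\eta d,\ \BFGS(B,d,y)\big),\\
d=B^{-1}(\nabla f(u)+\eta\omega),\qquad y=\int_0^1\nabla^2f(u-\theta\eta d)\,d\ \rd\theta+\omega-\omega' .
\end{gather*}
The map $F$ is $C^1$ near $(\bar x;0,0,0)$, and $F(\bar x;0,0,0)=\bar x$. Denote its derivatives at this point with respect to $x,\omega,\omega'$ by $J,F_\omega,F_{\omega'}$.

\emph{Step 1: an expanding mode.} Let the unit vector $v$ minimize $v^\top\bar Bv/v^\top\nabla^2f(\bar u)v$ over $\nabla f(\bar u)^\perp$, with minimum $\theta\in(0,\half)$. Then $\bar Bv-\theta\nabla^2f(\bar u)v$ is a multiple of $\nabla f(\bar u)$. It is orthogonal to $\nabla^2f(\bar u)^{-1}\nabla f(\bar u)$ because $r(\bar x)=0$. Hence $\bar Bv=\theta\nabla^2f(\bar u)v$.

For $\eta=0$, write $F=(u,B^+)$. We have $\nabla^2f(u)^{-1}\nabla f(u)=d+B^{-1}r(x)$, so the secant equation gives
\[
r(u,B^+)=\big(B^+-\nabla^2f(u)\big)B^{-1}r(x)+\omega-\omega' .
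\]
Differentiate this identity and multiply by $v^\top$. The linear functional $\ell=v^\top Dr(\bar x)$ satisfies
\[
\ell J=\lambda\ell,\qquad \ell F_\omega=v^\top,\qquad \ell F_{\omega'}=-v^\top,\qquad\text{where }\lambda=1-1/\theta<-1 .
\]
The error $\omega_{j+1}$ enters two consecutive steps. At the base point, the derivative of $x_{j+2}$ with respect to $\omega_{j+1}$ in the direction $v$ is $\zeta=(JF_{\omega'}+F_\omega)v$, and $\ell\zeta=1-\lambda\ne0$.

\emph{Step 2: coupling.} Split each vector as $w=w^++w^-$, according to the generalized eigenspaces of $J$ with eigenvalues of modulus $>1$ and $\le1$. The functional $\ell$ vanishes on the second space, so $\zeta^+\ne0$. We can therefore choose $\delta>0$ and a norm $|w|=\max\{|w^+|,|w^-|\}$ with
\[
|Jw^+|\ge(1+3\delta)|w^+|,\qquad |Jw^-|\le(1+\delta)|w^-|,\qquad |\zeta^+|=3,\qquad|\zeta^-|\le1 .
\]
Recall that $\|\omega_k\|\le\eta^2$. Let $U$ be a ball about $\bar x$ so small that, for small $\eta$, we have $|D_xF-J|\le\delta$ on $U$, and the directional derivative of $x_{j+2}$ above is within distance $1$ of $\zeta$ whenever $x_j\in U$.

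Consider two runs whose errors differ only in $\omega_{j+1}$, by $hv$. They have the same $x_j$. Suppose that both stay in $U$ for $j\le k\le j+N$, and let $w_k$ be their difference. Then $|w_{j+2}^+|\ge2|h|\ge|w_{j+2}^-|$. By induction,
\[
|w_{k+1}^+|\ge(1+2\delta)|w_k^+|\ge|w_{k+1}^-|\qquad(j+2\le k<j+N).
\]
Thus $|h|\le K(1+2\delta)^{-N}$. Given all the other errors, the set of $\omega_{j+1}$ for which the run stays in $U$ meets each line parallel to $v$ in a set of at most this diameter. Since $\omega_{j+1}$ is uniform in a ball of radius $\sigma q^{2(j+1)}/\eta$, Fubini's theorem gives the claim.
\end{proof}

\begin{theorem}[Convergence of the matrices]\label{thm:main}
For every $B_0\succ0$, the reflection problem \eqref{reflect} has a unique solution $C_*$ on $[0,\infty)$. For $0<\tau<T<\infty$, let
\[
R_\eta=\max_{\tau\le t_k\le T}\big\|B_k-\cB(t_k,C_*(t_k))\big\| .
\]
\begin{enumerate}
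\item[(a)] If the errors are random, then $R_\eta\to0$ in probability as $\eta\to0$.
\item[(b)] If \eqref{generic} holds and $T<T_*$, then $C_*=\widehat C$ on $[0,T]$, and $R_\eta\to0$ for any errors satisfying \eqref{errors}. This includes exact arithmetic.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the errors be random. Cover the set of unstable states by countably many neighborhoods $U_i$ from Lemma~\ref{lem:escape}. For an integer $m\ge1$, let $\mathcal E_{i,m}$ be the event that, for some $j\le m/\eta$, the run stays in $U_i$ for $j\le k\le j+\lceil1/(m\eta)\rceil$. By the lemma and \eqref{sigma},
\[
\mathbb P(\mathcal E_{i,m})\le K_{i,m}\,\sigma^{-1}e^{-c_i/(m\eta)}\to0 .
\]
Take any sequence $\eta\to0$, and realize the runs on one probability space. A diagonal argument gives a subsequence along which these probabilities are summable for each $(i,m)$. Almost surely, each $\mathcal E_{i,m}$ then occurs for only finitely many $\eta$. Fix such an outcome.

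Let $C$ be any limit given by Proposition~\ref{prop:compact} along a further subsequence. Suppose that $C(t)\not\succeq\half S(t)$ at a continuity point $t>0$. Then $\bar x=(u(t),\cB(t,C(t)))$ is unstable, so it lies in some $U_i$. By Theorem~\ref{thm:iter} and Proposition~\ref{prop:compact}, $x_k\to\bar x$ whenever $t_k\to t$. Hence there is $\delta>0$ such that $x_k\in U_i$ for $|t_k-t|\le\delta$ and all small $\eta$ in this subsequence. For large $m$ the event $\mathcal E_{i,m}$ then occurs infinitely often, a contradiction.

Thus $C\succeq\half S$ almost everywhere. Theorem~\ref{thm:char} shows that \eqref{reflect} has a unique solution $C_*$, and that $C=C_*$ on $(0,\infty)$. Every limit is therefore the same continuous curve on $(0,\infty)$, and the last statement of Proposition~\ref{prop:compact} gives $R_\eta\to0$ for this outcome. We have shown that every sequence has a subsequence along which $R_\eta\to0$ almost surely. This proves (a).

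Under the assumptions of (b), every balanced curve equals $\widehat C$ on $(0,T_*)$ by Theorem~\ref{thm:char}(b). Proposition~\ref{prop:compact} again gives uniform convergence on $[\tau,T]$.
\end{proof}

\begin{remark}
In exact arithmetic and after $T_*$, we prove only that each limit is balanced. For $n=2$ this already forces every jump at a positive time to be the reflection $C\mapsto S-C$ across $\half S$. For analytic $f$, the delayed loss of stability in slow-fast systems \cite{Neishtadt} suggests that such jumps occur. We do not prove this.
\end{remark}

\subsection{The slow variation assumption}

If $B_0p(0)\ne g_0$, then \eqref{reps} shows that \eqref{slow} already fails at $k=0$. We therefore start from the exact Hessian. The relevant quantity is the growth of the tangential curvature,
\[
\gamma(T)=\max_{0\le t\le T}\ \max_{0\ne v\perp g_0}\frac{v^\top G(t)v}{v^\top G(0)v}.
\]

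\begin{theorem}[Threshold for slow variation]\label{thm:slow}
Let $B_0=\nabla^2f(u^0)$, $0<T<\infty$, and $M_\eta=\max_{t_k\le T}\|B_{k+1}B_k^{-1}-I\|$.
\begin{enumerate}
\item[(a)] If $\gamma(T)<2$, there is $L$ such that $M_\eta\le L\eta$ for small $\eta$ and any errors satisfying \eqref{errors}.
\item[(b)] If $\gamma(T)>2$ and the errors are random, there is $c>0$ such that $\mathbb P(M_\eta\ge c\sqrt\eta)\to1$.
\item[(c)] Let $\gamma(T)>2$, and let $\mathcal D$ be the Fr\'echet space of $C^\infty$ functions supported in the set $\cK$ from the proof of Theorem~\ref{thm:iter}. For all $\phi$ in a residual subset of a neighborhood of $0$ in $\mathcal D$, the method applied to $f+\phi$ in exact arithmetic, with $B_0=\nabla^2(f+\phi)(u^0)$, satisfies $\limsup_{\eta\to0}M_\eta/\eta=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here \eqref{generic} holds and $\widehat C=C_0=S(0)$. By Theorem~\ref{thm:iter}, $\|B_{k+1}B_k^{-1}-I\|$ is comparable to $\eps_k$.

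(a) We have $T<T_*$, and every balanced curve equals $S(0)$ on $[0,T_*)$. Put $B(t)=\cB(t,S(0))$. Since $B_0=B(0)$, Proposition~\ref{prop:compact} gives $B_k-B(t_k)\to0$ uniformly for $t_k\le T+\eta$. By \eqref{dk} and $(B_{k+1}-G_k)d_k=0$,
\[
r_{k+1}=(B_{k+1}-G_k)p(t_k)+O(\eta)=(B_{k+1}-G_k)B_k^{-1}r_k+O(\eta).
\]
The matrix in front of $r_k$ is $I-G(t_k)B(t_k)^{-1}+o(1)$.

In the basis formed by $p(t)$ and $Z$, the forms $G(t)$ and $B(t)$ are block diagonal, with blocks $(p^\top g_0,S(t))$ and $(p^\top g_0,S(0))$. Hence $0\prec G(t)\prec2B(t)$ on $[0,T]$. The matrix $I-G(t)B(t)^{-1}$ is self-adjoint for the norm $|r|_t^2=r^\top B(t)^{-1}r$, and its eigenvalues lie in a fixed compact subset of $(-1,1)$. This norm changes by a factor $1+O(\eta)$ in one step. So there is $\delta>0$ such that, for small $\eta$,
\[
|r_{k+1}|_{t_{k+1}}\le(1-\delta)|r_k|_{t_k}+K\eta .
\]
Since $r_0=0$, we get $r_k=O(\eta)$, and $\eps_k=O(\eta)$ by \eqref{reps}.

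(b) The constraint $C_*\succeq\half S$ prevents $C_*$ from being constant on $[0,T]$. Choose $\tau>0$ with $\tr(C_*(T)-C_*(\tau))>0$. By \eqref{monotone}, $\tr(C_{k+1}-C_k)\le K(\eps_k^2+\eta^2)$. Summing and using Theorem~\ref{thm:main}(a), we find that $\sum_{t_k\le T}\eps_k^2\ge c$ with probability tending to one. The sum has at most $T/\eta+1$ terms, which proves (b).

(c) For $\phi$ in a small open neighborhood $\mathcal N$ of $0$, the function $f+\phi$ satisfies \eqref{standing}. Its gradient is onto by Brouwer's theorem, since $\nabla(f+\phi)\circ(\nabla f)^{-1}$ is a bounded continuous perturbation of the identity. Shrinking $\mathcal N$, we may assume that its Newton path lies in the interior of $\cK$ and has $\gamma(T)>2$.

Let $\mathcal O_m$ be the set of $\phi\in\mathcal N$ for which, for some $\eta<1/m$ and some $k\le T/\eta$, the exact run is well defined up to $B_{k+1}$ and $\|B_{k+1}B_k^{-1}-I\|>m\eta$. This set is open. By Baire's theorem it suffices to show that it is dense in $\mathcal N$.

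Given $\phi\in\mathcal N$, apply (b) to $f+\phi$ with $\sigma=e^{-1/\sqrt\eta}$. For each small $\eta$, choose a realization with $M_\eta>m\eta$. By Theorem~\ref{thm:iter}, $g_0^\top s_k\le-c\eta$ for $t_k\le T$. The points $u^k$ with $k\le T/\eta+1$ are therefore at mutual distance at least $c'\eta$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the open ball of radius $\half$. Set
\[
\phi_\eta(u)=\sum_{1\le k\le T/\eta+1}\xi_k^\top(u-u^k)\,\chi\Big(\frac{u-u^k}{c'\eta}\Big).
\]
The derivatives of $\phi_\eta$ of order $l$ are $O(\sigma\eta^{1-l})$, so $\phi_\eta\to0$ in $\mathcal D$. Moreover, $\phi_\eta$ vanishes near $u^0$ and $\nabla\phi_\eta(u^k)=\xi_k$. The chosen run is thus the exact run for $f+\phi+\phi_\eta$, and $\phi+\phi_\eta\in\mathcal O_m$ for small $\eta$.
\end{proof}

The order $\sqrt\eta$ in (b) is exact in the mean square sense, since $\sum\eps_k^2\le K$. Above the threshold the matrices still converge to a continuous curve, but their increments are much larger than \eqref{slow} allows.

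\section{Applications and examples}\label{sec:app}

\subsection{Quadratic objectives}

For a strictly convex quadratic, $G$ is constant, so \eqref{generic} gives $T_*=\infty$. Theorem~\ref{thm:main}(b) then describes the method in exact arithmetic at all positive times. In coordinates where $G=I$, the limit on $g_0^\perp$ is
\[
\widehat C=\half I+\Big(Z^\top(B_0-\half I)^2Z\Big)^{1/2}.
\]
Since $\widehat C\succeq C_0$, an overestimate of the tangential curvature is never corrected in this limit. If $B_0$ satisfies \eqref{generic} and is close to $\theta I$, then $\widehat C$ is close to $\max\{\theta,1-\theta\}I$. Thus a mild underestimate is kept, while a very small initial matrix leads to nearly the exact Hessian.

As an example, take
\[
G=I,\qquad g_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0.3\\0.3&0.1\end{pmatrix}.
\]
The formula gives $\widehat C=0.5+\sqrt{0.4^2+0.3^2}=1$. In agreement with this, $s_0$ is parallel to $(1,-3)^\top$, and one update gives $B_1=I$.

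\subsection{Free energies on the simplex}

Consider the interacting free energy of \cite{Ying,WY},
\[
f(u)=\sum_{i=1}^m(u_i\log u_i+V_iu_i)+\half u^\top Wu,\qquad u_i>0,\quad\sum_{i=1}^mu_i=1,
\]
with $m\ge3$ and $W\succeq0$. The discretized minimizing movement step of \cite{WY} for the linear Fokker--Planck equation has this form, with the weighted $H^{-1}$ term absorbed into $V$ and $W$.

The entropy has infinite slope at the boundary, so every linear perturbation of $f$ has an interior minimizer. Hence \eqref{standing} holds, for any nonoptimal starting point, once the mass constraint is eliminated. By Theorem~\ref{thm:iter}, BFGS with a small enough stepsize keeps all components positive for all $k$, although it contains no mechanism to enforce this.

The Hessian is $W+\operatorname{diag}(1/u_i)$, restricted to vectors with zero sum. Start from the exact Hessian. If $u_i(t)>\half u_i^0$ for all $i$ and all $t\le T$, then $\gamma(T)<2$, and \eqref{slow} holds up to time $T$.

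For $W=0$ the flow is explicit: $u_i(t)$ is proportional to $(u^0_i)^{e^{-t}}\pi_i^{1-e^{-t}}$, where $\pi$ is the minimizer. Suppose that three components are below half of their initial values at some time $t\le T$. There is a nonzero $v$ supported on these components with $\sum v_i=0$ and $v\perp g_0$. Hence $\gamma(T)>2$, and \eqref{slow} fails in the sense of Theorem~\ref{thm:slow}(b) and (c).

\subsection{A symmetric example}

In the previous setting take $m=3$, $W=0$, $V_1=V_2$ and $u^0=(a,a,1-2a)$, with $\pi_1<a/2$. Start from the exact Hessian. The tangent direction is $Z=(1,-1,0)^\top/\sqrt2$. We have $S(t)=1/u_1(t)$, where $u_1(t)$ decreases from $a$ to $\pi_1$. With random errors, Theorem~\ref{thm:main} gives the limit
\[
C_*(t)=\max\Big\{\frac1a,\ \frac1{2u_1(t)}\Big\}.
\]
In exact arithmetic the run is invariant under the exchange of the first two components. Then $Z^\top g_k=Z^\top y_k=0$, and $C_k=1/a$ for all $k$. So Theorem~\ref{thm:main}(a) is false without the random errors, and errors of size $e^{-1/\sqrt\eta}$ can change the limiting metric by an amount of order one.

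\section{Conclusion}\label{sec:conc}

With a small stepsize, BFGS is a first order approximation of mirror descent with $\Phi=f$, whether or not its matrices vary slowly. Its metric, however, learns the Hessian only in the direction of motion. On the tangent space of the level sets, each update acts on $B-\half\nabla^2f$ as a reflection. This determines the initial jump of the metric and, under tiny random errors, its later evolution above half the Hessian. The same factor two is the threshold for the slow variation assumption. It remains open which balanced curve is selected in exact arithmetic after the first contact.

\begin{thebibliography}{99}

\bibitem{BDM} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e, \emph{On the local and superlinear convergence of quasi-Newton methods}, J. Inst. Math. Appl., 12 (1973), pp.~223--245.

\bibitem{BN} R.~H. Byrd and J.~Nocedal, \emph{A tool for the analysis of quasi-Newton methods with application to unconstrained minimization}, SIAM J. Numer. Anal., 26 (1989), pp.~727--739.

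\bibitem{Cohen25} J.~M. Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter, and J.~D. Lee, \emph{Understanding optimization in deep learning with central flows}, ICLR, 2025.

\bibitem{Cohen21} J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar, \emph{Gradient descent on neural networks typically occurs at the edge of stability}, ICLR, 2021.

\bibitem{DNL} A.~Damian, E.~Nichani, and J.~D. Lee, \emph{Self-stabilization: the implicit bias of gradient descent at the edge of stability}, ICLR, 2023.

\bibitem{GG} W.~Gao and D.~Goldfarb, \emph{Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions}, Optim. Methods Softw., 34 (2019), pp.~194--217.

\bibitem{GP} R.-P. Ge and M.~J.~D. Powell, \emph{The convergence of variable metric matrices in unconstrained optimization}, Math. Programming, 27 (1983), pp.~123--143.

\bibitem{GL} J.~Guo and A.~S. Lewis, \emph{Rescaling nonsmooth optimization using BFGS and Shor updates}, arXiv:1802.06453, 2018.

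\bibitem{JGNKJ} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan, \emph{How to escape saddle points efficiently}, ICML, 2017.

\bibitem{JJM} Q.~Jin, R.~Jiang, and A.~Mokhtari, \emph{Non-asymptotic global convergence analysis of BFGS with the Armijo--Wolfe line search}, arXiv:2404.16731, 2024.

\bibitem{Moreau} J.-J. Moreau, \emph{Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations, 26 (1977), pp.~347--374.

\bibitem{Neishtadt} A.~I. Neishtadt, \emph{Persistence of stability loss for dynamical bifurcations I}, Differential Equations, 23 (1987), pp.~1385--1391.

\bibitem{Powell} M.~J.~D. Powell, \emph{Some global convergence properties of a variable metric algorithm for minimization without exact line searches}, in Nonlinear Programming, SIAM--AMS Proc. 9, 1976, pp.~53--72.

\bibitem{Rodomanov} A.~Rodomanov, \emph{Global complexity analysis of BFGS}, arXiv:2404.15051, 2024.

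\bibitem{RN} A.~Rodomanov and Y.~Nesterov, \emph{Rates of superlinear convergence for classical quasi-Newton methods}, arXiv:2003.09174, 2020.

\bibitem{Tanaka} H.~Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J., 9 (1979), pp.~163--177.

\bibitem{WY} L.~Wang and M.~Yan, \emph{Hessian informed mirror descent}, arXiv:2106.13477, 2021.

\bibitem{Ying} L.~Ying, \emph{Mirror descent algorithms for minimizing interacting free energy}, J. Sci. Comput., 84 (2020), pp.~1--14.

\bibitem{YGL} J.~Yu, W.~Gao, and L.~Luo, \emph{Explicit global convergence rates of BFGS without line search}, arXiv:2509.22508, 2025.

\end{thebibliography}

\end{document}
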